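# A Quantum Walk Can Almost Always Tell Which Is Which: Identifying Digraphs of a Given Order with the Normalised Laplacian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract:** The quantum Jensen-Shannon kernel compares two graphs by merging them and running two continuous-time quantum walks on the result. It equals 1 on isomorphic pairs. We study the converse for the directed kernel of Minello, Rossi and Torsello, with Chung's normalised Laplacian as the Hamiltonian. We prove that: (1) for almost every digraph $G$ on $n$ vertices and every observation time, a digraph with at most $n$ vertices has kernel value 1 with $G$ only if it is isomorphic to $G$; (2) the same holds with high probability for an arbitrary digraph once each possible arc has been flipped independently with a probability between $C\log n/n$ and $1/2$, and the order $\log n/n$ cannot be lowered; (3) in the same models, $G$ is determined among strongly connected digraphs by the spectrum of its normalised Laplacian plus the all-ones matrix. The proof shows that the stationary probabilities of a random digraph satisfy no short multiplicative relation modulo squares. These results concern exact values. For almost every digraph, some non-isomorphic digraph keeps the kernel exponentially close to 1 for an exponentially long time.

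## 1. Introduction

Quantum walks are attractive for graph comparison because they interfere. The hope is that interference exposes structure that classical walks miss. The first test for any similarity measure is whether its largest value is reserved for isomorphic graphs. An efficiently computable measure with this property on all inputs would solve graph isomorphism [1], so it is natural to ask about almost all inputs.

Rossi et al. [2] merged two graphs, started two walks with equal and opposite relative phase, and took the quantum Jensen-Shannon divergence of the time-averaged states. They proved that isomorphic graphs give the maximal value 1. Minello et al. [3] extended the construction to digraphs using the Laplacians of Chung [4]. The normalised Laplacian gave the best accuracy on both of their directed datasets. Their evidence that the kernel captures direction was experimental, and the converse of the result in [2] was left undecided.

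Procedures that label individual vertices are known to identify random graphs [5] and randomly perturbed graphs [6]. Global spectral invariants are harder to analyse. Whether the adjacency spectrum determines almost all graphs is a long-standing problem [7]. Xiang constructed a graph matrix, depending on $n$, whose spectrum does so, and asked for one closer to the classical matrices [8]. He then proved that almost all undirected graphs are determined by their generalised spectrum [9].

That theorem has no literal directed version. Reversing every arc preserves the adjacency spectrum, the generalised spectrum and the number of walks of each length, and almost no digraph is isomorphic to its reverse (Section 5.3). The unlabelled classical random walk kernel [1] therefore fails to identify almost every digraph. To our knowledge, the earlier arithmetic criteria for digraphs concern special classes, such as self-converse mixed graphs [10].

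We show that the quantum kernel with the normalised Laplacian succeeds:

- We give a polynomial-time checkable condition on an $n$-vertex digraph $G$. Under it, for every $H$ with at most $n$ vertices, the kernel equals 1 exactly when $H\cong G$ (Theorem 1).
- Under the same condition, the spectrum of $\mathcal L(G)+J$ determines $G$ among strongly connected digraphs. Here $\mathcal L$ is Chung's normalised Laplacian and $J$ is the all-ones matrix (Theorem 1).
- The condition holds for almost all digraphs and almost all oriented graphs. It also holds with high probability for any digraph after independent arc flips with a probability between $C\log n/n$ and $1/2$ (Theorem 2).

We also determine some limits of these results:

- The order $\log n/n$ is optimal (Proposition 1).
- Up to exponentially long times, the gap below 1 can be exponentially small, for almost every $G$ (Proposition 2).
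- On undirected graphs of equal order, the kernel with the adjacency Hamiltonian equals 1 exactly when the classical walk counts agree (Proposition 3).

The proof has two parts. The entries of $\mathcal L$ involve square roots of stationary probabilities. When these are suitably independent, a single identity between sums of square roots splits into one identity for each pair of vertices. To prove the independence, we show that the stationary vector is equidistributed modulo large integers, and then apply Heath-Brown's square sieve [11]. The first-moment approach to equidistribution follows Wood [12] and Nguyen and Wood [13], and normal vectors over finite fields were studied in [14]. Our estimate uses the level sets of Halász [15] and a sampling idea from Campos et al. [16]. We prove it in full.

Section 2 defines the kernel. Section 3 contains the deterministic argument and Section 4 the probabilistic one. Section 5 treats the limits of the results, and Section 6 concludes.

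## 2. Digraphs and Quantum Walks

### 2.1. Digraphs and Their Laplacians

Digraphs have no loops or repeated arcs, but may have two opposite arcs. We write $A$ for the adjacency matrix, $d_u$ for the out-degrees and $D$ for their diagonal matrix. We put $\Delta=D-A$ and $J=\mathbf 1\mathbf 1^\top$. "Almost every" means a proportion tending to 1 of the labelled digraphs on $n$ vertices.

On a strongly connected digraph with at least two vertices, $M=D^{-1}A$ has a unique stationary distribution $\pi$, which is positive and rational. With $\Pi=\operatorname{diag}(\pi)$, the normalised Laplacian [4] is

$$\mathcal L=I-\tfrac12\big(\Pi^{1/2}M\Pi^{-1/2}+\Pi^{-1/2}M^\top\Pi^{1/2}\big).\tag{1}$$

Its diagonal entries are 1. Its other entries are $-w_{uv}/2$, where

$$w_{uv}=\frac{\pi_uA_{uv}/d_u+\pi_vA_{vu}/d_v}{\sqrt{\pi_u\pi_v}}.\tag{2}$$

The matrix $I-\mathcal L$ is symmetric, non-negative and irreducible, and it fixes $\sqrt\pi$. By the Perron-Frobenius theorem, the spectrum of $\mathcal L$ lies in $[0,2]$, and $0$ is a simple eigenvalue with unit eigenvector $\sqrt\pi$.

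### 2.2. Quantum Walks on the Merged Digraph

The merged digraph $G\vee H$ consists of disjoint copies of two non-empty digraphs, together with both arcs between each vertex of $G$ and each vertex of $H$. It is always strongly connected. Let $\delta_u$ denote its out-degrees and $\mathcal L$ its normalised Laplacian. Following [3], put

$$x=\sum_{u\in G}\delta_u|u\rangle,\qquad y=\sum_{v\in H}\delta_v|v\rangle,\qquad |\psi^\pm\rangle=\frac{x\pm y}{\|x+y\|},$$

$$\rho_T^\pm=\frac1T\int_0^Te^{-i\mathcal Ls}|\psi^\pm\rangle\langle\psi^\pm|e^{i\mathcal Ls}\,ds .$$

We allow $0<T\le\infty$, with $T=\infty$ understood as a limit. With $S$ the von Neumann entropy in bits, the kernel is

$$k_T(G,H)=S\Big(\frac{\rho_T^++\rho_T^-}{2}\Big)-\frac{S(\rho_T^+)+S(\rho_T^-)}{2}.\tag{3}$$

### 2.3. When the Kernel Is Maximal

Let $P_\lambda$ be the spectral projections of $\mathcal L$.

**Lemma 1.** *For every $0<T\le\infty$, we have $k_T(G,H)=1$ if and only if $\|P_\lambda x\|=\|P_\lambda y\|$ for all $\lambda$.*

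**Proof.** The divergence (3) equals 1 exactly when the two states have orthogonal supports [17, Theorem 11.10]. The functions $e^{-i\lambda s}$ are linearly independent on every interval, so the support of $\rho_T^\pm$ is spanned by the vectors $P_\lambda\psi^\pm$. This also holds for $T=\infty$. The supports are therefore orthogonal exactly when each $(x+y)^\top P_\lambda(x-y)$ vanishes. This number is $\|P_\lambda x\|^2-\|P_\lambda y\|^2$. ∎

If $G\cong H$, an automorphism of $G\vee H$ exchanges $x$ and $y$. Hence $k_T(G,H)=1$, as in [2].

## 3. Graph Identification from Square Classes

### 3.1. Generic Digraphs

For a digraph $G$ on $n$ vertices and an integer $m\ge0$, consider the equation

$$t^\top\Big(\Delta+mI-\frac mnJ\Big)=0.\tag{4}$$

The matrix annihilates $\mathbf 1$, so there is an integer solution whose entries have greatest common divisor 1. Fix one and call it $t(G,m)$. If $m\ge1$, or if $G$ is strongly connected, the matrix is the Laplacian of a strongly connected weighted digraph. The solution is then unique up to scale, and we take it positive.

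Suppose that $H$ has $m$ vertices. Let $\pi$ be the stationary distribution of $G\vee H$, and let $\tau_u=\pi_u/\delta_u$ for $u\in G$. Stationarity at the vertices of $G$ reads

$$\tau^\top(\Delta+mI)=\sigma\mathbf 1^\top,\qquad \sigma=\sum_{v\in H}\pi_v/\delta_v .$$

Multiplying by $\mathbf 1$ gives $m\sum_u\tau_u=n\sigma$, so $\tau$ solves (4). Thus, for some positive rational $\alpha$,

$$\pi_u=\alpha\,\delta_u\,t_u(G,m)\qquad(u\in G).\tag{5}$$

With $m=0$ and $\delta=d$, Equation (5) also describes the stationary distribution of a strongly connected $G$.

**Definition 1.** *A digraph $G$ on $n\ge2$ vertices is generic if it is strongly connected and none of the integers*

$$\nu\prod_{u\in U}t_u(G,m),\qquad 0\le m\le n,\quad |U|\in\{2,4\},\quad 1\le\nu\le(2n)^{12},\tag{6}$$

*is a perfect square. Here $U$ ranges over sets of vertices, and $m$ and $\nu$ are integers.*

There are polynomially many integers in (6), each with polynomially many digits. Genericity can therefore be checked in polynomial time.

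### 3.2. Two Sums Determine a Generic Digraph

Two positive rationals lie in the same *square class* if their ratio is the square of a rational. Square roots of rationals from distinct classes are linearly independent over $\mathbb Q$ [18].

**Lemma 2.** *Let $G$ be generic with $n$ vertices, and let $H$ have at most $n$ vertices. Give every vertex $u$ of either digraph a positive rational $\pi_u$ and two integers $\delta_u,f_u\in[1,2n]$. Assume that (5) holds on $G$ for some $0\le m\le n$. Within each digraph, define $w$ by (2) with $\delta$ in place of $d$. If*

$$\sum_{u\in G}f_u\sqrt{\pi_u}=\sum_{u\in H}f_u\sqrt{\pi_u}\tag{7}$$

*and*

$$\sum_{\{u,v\}\subseteq G}f_uf_vw_{uv}-\sum_{\{u,v\}\subseteq H}f_uf_vw_{uv}\in\mathbb Q,\tag{8}$$

*then $G\cong H$.*

**Proof.** Write $t=t(G,m)$. By (5) and genericity, no product of $\pi$ over two or four distinct vertices of $G$ is a rational square. So the $\pi_u$, for $u\in G$, lie in $n$ distinct classes. The products $\pi_u\pi_v$, over unordered pairs of distinct vertices of $G$, lie in distinct non-trivial classes.

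All terms of (7) are positive, so each of the $n$ classes on the left occurs on the right. Since $H$ has at most $n$ vertices, there is a bijection $u\mapsto u'$ from $G$ to $H$ with

$$\mu_u:=f_u\sqrt{\pi_u}=f_{u'}\sqrt{\pi_{u'}} .$$

Substituting in (2) gives

$$f_uf_vw_{uv}=\frac1{\mu_u\mu_v}\Big(\mu_u^2A_{uv}\frac{f_v^2}{\delta_u}+\mu_v^2A_{vu}\frac{f_u^2}{\delta_v}\Big).\tag{9}$$

The same formula holds for $u',v'$, with the same $\mu_u,\mu_v$ and with the adjacency matrix $A'$ of $H$. Both expressions are rational multiples of $\sqrt{\pi_u\pi_v}$. By linear independence, (8) forces them to be equal for every pair $\{u,v\}$.

Insert $\mu_u^2=\alpha f_u^2\delta_ut_u$ in this equality and multiply by $\delta_{u'}\delta_{v'}$. We obtain

$$a_{uv}t_u+a_{vu}t_v=0,\qquad a_{uv}=f_u^2\delta_{v'}\big(A_{uv}f_v^2\delta_{u'}-A'_{u'v'}f_{v'}^2\delta_u\big).$$

The coefficients are integers of absolute value at most $(2n)^6$. If one is non-zero, then so is the other, and

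$$|a_{uv}a_{vu}|\,t_ut_v=(a_{uv}t_u)^2 .$$

This contradicts genericity. Hence $a_{uv}=0$, and so $A_{uv}=A'_{u'v'}$, for all $u\ne v$. ∎

### 3.3. Kernel Properties

Both sums in Lemma 2 can be read from the quantum walk, and also from one spectrum. This gives the following.

**Theorem 1.** *Let $G$ be a generic digraph on $n$ vertices.*

*(a) For every digraph $H$ with at most $n$ vertices and every $0<T\le\infty$, we have $k_T(G,H)=1$ if and only if $G\cong H$.*

*(b) Let $H$ be strongly connected with $n$ vertices. If $\mathcal L(G)+J$ and $\mathcal L(H)+J$ have the same determinant and the same sum of squared eigenvalues, then $G\cong H$. In particular, this holds if they have the same spectrum.*

**Proof.** (a) Suppose that $k_T(G,H)=1$. Take $\pi$ and $\delta$ from $G\vee H$, and let $f=\delta$. Lemma 1 at the eigenvalue 0 gives $x^\top\sqrt\pi=y^\top\sqrt\pi$, which is (7). Lemma 1 also gives $x^\top(I-\mathcal L)x=y^\top(I-\mathcal L)y$, so the difference in (8) is zero. Now Lemma 2 applies. The converse was noted in Section 2.3.

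(b) Let $\mathcal L$ be the normalised Laplacian of either digraph, and let $\kappa$ be the product of its non-zero eigenvalues. The matrix $\Pi^{-1/2}\mathcal L\Pi^{1/2}$ is rational. Hence $\kappa$ is a positive rational and $\operatorname{tr}\mathcal L^2$ is rational. Since $\det\mathcal L=0$ and $\operatorname{adj}\mathcal L=\kappa\sqrt\pi\sqrt\pi^{\top}$, we have

$$\det(\mathcal L+J)=\Big(\sum_u\sqrt{\kappa\pi_u}\Big)^2,\qquad \operatorname{tr}(\mathcal L+J)^2=\operatorname{tr}\mathcal L^2+2n+n^2-2\sum_{\{u,v\}}w_{uv}.$$

Rescaling $\pi$ does not change $w$. Apply Lemma 2 with $m=0$, $\delta=d$ and $f=1$, replacing $\pi$ by $\kappa\pi$ in each digraph. ∎

In (a) we may always take $G$ to be the larger digraph. Thus, on the class of all generic digraphs, of all orders, the kernel equals 1 exactly on isomorphic pairs.

## 4. Random Digraphs

### 4.1. The Random Model

Call a random digraph on $n$ vertices *$p$-random* if two conditions hold:

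- the variables $(A_{uv},A_{vu})$, for $u<v$, are independent;
- each of them gives probability at least $p$ to at least three of its four possible values.

The distributions may differ from pair to pair. A uniformly random digraph is $\frac14$-random, and a uniformly random oriented graph is $\frac13$-random. Flipping each off-diagonal entry of any fixed adjacency matrix independently with probability $\varrho\le\frac12$ gives a $\frac\varrho2$-random digraph.

Write $\mathbb Z_Q=\mathbb Z/Q\mathbb Z$ and $e(z)=e^{2\pi iz}$. In this section, $\|z\|$ is the distance from a real number $z$ to the nearest integer. For $s\in\mathbb Z_Q$ we put $\|s\|_Q=\|s/Q\|$. We use

$$8\|z\|^2\le1-\cos2\pi z\le20\|z\|^2 .\tag{10}$$

### 4.2. A Bilinear Estimate

**Lemma 3.** *There are absolute constants $\theta,c_0>0$ such that the following holds for large $n$. Let $\beta\le n^{1/5}$. Let $Q>1$ have no prime factor below $2^{11}$, and assume that $\log(nQ)\le\theta\beta$. Then*

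$$\sum_{t,\xi}\exp\Big(-\frac\beta n\sum_{u,v}\|t_u\xi_v\|_Q^2\Big)\le Q^{n-1}e^{-c_0\beta},$$

*where the sum is over those $t,\xi\in\mathbb Z_Q^n$ for which some $t_u\xi_v$ is non-zero.*

**Proof.** We shrink $\theta\le1$ finitely many times below. The other constants do not depend on it. Note that $\beta\ge\log n$. Let $\xi$ be uniform in $\mathbb Z_Q^n$, and define

$$E(s)=\frac\beta n\sum_v\|s\xi_v\|_Q^2,\qquad F=\sum_{s\in\mathbb Z_Q}e^{-E(s)},\qquad S_\ell=\{s:E(s)\le\ell\}.$$

The sum to be bounded is $Q^n\,\mathbb E[F^n-|S_0|^n]$. For a non-negative random variable $X$, write $[X]_n=(\mathbb EX^n)^{1/n}$.

*Step 1: the level sets are small.* We claim that

$$\big[\,|S_\ell|\,\big]_n\le9e^{120\theta\ell}\qquad(\ell\ge1).\tag{11}$$

Fix $\xi$ and sample $r=\lceil\beta^3\rceil$ of its coordinates with replacement. Call the sampled values $y_1,\dots,y_r$, and put $\widehat E(s)=\frac\beta r\sum_i\|sy_i\|_Q^2$. By Hoeffding's inequality, $|\widehat E(s)-E(s)|>1$ has probability at most $2e^{-32\beta}$. Since $Q\le e^\beta$, some sample has $|\widehat E(s)-E(s)|\le1$ for all $s$.

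For this sample, the set $R=\{s:\widehat E(s)\le2\ell\}$ satisfies $S_\ell\subseteq R\subseteq S_{3\ell}$. Let

$$\mathcal B=\Big\{z\in\mathbb Z_Q:\ \frac1{|R|}\sum_{s\in R}\|sz\|_Q^2\le\frac1{40}\Big\}.$$

For $z\in\mathcal B$, (10) gives $\sum_{s\in R}\cos(2\pi sz/Q)\ge|R|/2$. Parseval's identity then gives $|\mathcal B|\le4Q/|R|$. Since $R\subseteq S_{3\ell}$, Markov's inequality shows that at most $120\ell n/\beta$ coordinates of $\xi$ lie outside $\mathcal B$.

The sets $R$ and $\mathcal B$ depend only on $\ell$ and the sampled values. To specify a vector $\xi$ with $|S_\ell|=b$, choose these values, then the exceptional positions, and then the coordinates. The number of choices is at most

$$Q^r\,2^n\,Q^{120\ell n/\beta}\,(4Q/b)^n .$$

Summing over $1\le b\le Q$ gives $\mathbb E|S_\ell|^n\le Q^{r+1}(8e^{120\theta\ell})^n$. Finally, $Q^{r+1}=e^{O(\beta^4)}=e^{o(n)}$. This proves (11).

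*Step 2: reduction to a subgroup.* Put $h=120$, $S=S_5$ and $S'=S_{5h^2}$. We have

$$F\le|S|+Y,\qquad Y=\sum_{\ell=5}^\infty e^{-\ell}|S_{\ell+1}| .$$

For small $\theta$, (11) and Minkowski's inequality give

$$[Y]_n\le\tfrac14,\qquad \big[\,|S'|\,\big]_n\le10 .\tag{12}$$

The set $S$ is symmetric and contains 0. Since $\sqrt E$ is subadditive, $S'$ contains every sum of $h$ elements of $S$. Let $K$ be the subgroup generated by $S$.

Let $\mathcal E_1$ be the event that $K\not\subseteq S'$. On this event, some element of $K$ has word length greater than $h$ with respect to $S$. Prefixes of a shortest word for it give elements $z_i$ of word length exactly $3i$, for $0\le i<40$. The sets $z_i+S$ are disjoint and lie in $S'$, so $|S|\le|S'|/40$. By (12),

$$\mathbb E[F^n;\mathcal E_1]\le2^{-n}.\tag{13}$$

Suppose now that $K\subseteq S'$. Let $K^\perp=\{z:sz=0\text{ for all }s\in K\}$, a subgroup of index $|K|$. Let $j$ be the number of coordinates of $\xi$ outside $K^\perp$. For $z\notin K^\perp$, the average of $\cos(2\pi sz/Q)$ over $s\in K$ is zero. So (10) gives

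$$\frac{\beta j}{20n}\le\frac1{|K|}\sum_{s\in K}E(s)\le5h^2.\tag{14}$$

For a fixed subgroup $K$, call the list of cosets $(\xi_v+K^\perp)_v$ the *pattern* of $\xi$. Each pattern has probability $|K|^{-n}$. At most $(nQ)^j\le e^{\theta\beta j}$ patterns have exactly $j$ non-zero entries. There are at most $Q$ subgroups.

*Step 3: an element of small energy outside the subgroup.* Put $\gamma=2^{-25}$. Let $\mathcal E_2$ be the event that $K\subseteq S'$ and $E(s)\le\gamma\beta$ for some $s\notin K$.

Fix a subgroup $K$, a pattern and an element $s\notin K$. Conditionally on the pattern, the $s\xi_v$ are independent and uniform on cosets of $sK^\perp$. This subgroup is non-trivial, so it has at least $2^{11}$ elements. Hence

$$\Pr\big(\|s\xi_v\|_Q^2\le2\gamma\big)\le2\sqrt{2\gamma}+2^{-11}=2^{-10}.$$

If $E(s)\le\gamma\beta$, then $\|s\xi_v\|_Q^2\le2\gamma$ for at least half of the $v$. This has conditional probability at most $2^n2^{-5n}=16^{-n}$.

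We have $|S|\le|K|$, and (14) gives $\beta j\le100h^2n$. Summing over $K$, $s$, $j$ and the patterns, we get

$$\mathbb E[|S|^n;\mathcal E_2]\le Q^2(n+1)e^{100h^2\theta n}16^{-n}\le4^{-n}$$

for small $\theta$ and large $n$. By (12),

$$\mathbb E[F^n;\mathcal E_2]\le2^{-n}.\tag{15}$$

*Step 4: the remaining vectors.* Outside $\mathcal E_1\cup\mathcal E_2$, we have $E\le5h^2$ on $K$ and $E>\gamma\beta$ off $K$. By convexity, $e^{-z}\le1-z/(10h^2)$ on $[0,5h^2]$. Put $c_1=1/(200h^2)$. Then (14) gives

$$F\le|K|\big(1-c_1\beta j/n\big)+Qe^{-\gamma\beta}.$$

Consequently, if $\theta\le\gamma$,

$$F^n\le|K|^ne^{-c_1\beta j+\varepsilon},\qquad \varepsilon=nQe^{-\gamma\beta}\le e^{-(\gamma-\theta)\beta}\le1 .$$

If $j=0$, then $K\subseteq S_0$, and so $F^n-|S_0|^n\le2\varepsilon|K|^n$. Summing over subgroups and patterns, these vectors contribute at most

$$Q\Big(2\varepsilon+e\sum_{j\ge1}e^{-(c_1-\theta)\beta j}\Big)$$

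to $\mathbb E[F^n-|S_0|^n]$. Take $c_0=\frac12\min(\gamma,c_1)$ and $\theta\le c_0/5$. Adding (13) and (15), and using $Q\le e^{\theta\beta}$, we obtain $\mathbb E[F^n-|S_0|^n]\le Q^{-1}e^{-c_0\beta}$ for large $n$. ∎

### 4.3. Equidistribution of the Stationary Vector

Call a vector in $\mathbb Z_Q^n$ *unimodular* if its entries generate $\mathbb Z_Q$. Let $\varphi$ be Euler's function.

**Lemma 4.** *Let $G$ be $p$-random and let $\beta=\min(pn,n^{1/5})$. Let $n$ and $Q$ be as in Lemma 3, and let $B$ be a fixed matrix over $\mathbb Z_Q$ with $B\mathbf 1=0$. If $\Omega$ is a set of unimodular vectors closed under multiplication by units, then*

$$\Pr\big(t^\top(\Delta+B)=0\text{ for some }t\in\Omega\big)\le\frac Q{\varphi(Q)}\cdot\frac{|\Omega|}{Q^n}+e^{-c_0\beta}.$$

**Proof.** First consider one pair $b=(A_{uv},A_{vu})$. Its three values of probability at least $p$ can be named $b_0,b_1,b_2$, where $b_i$ differs from $b_0$ only in coordinate $i$.

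For $z\in\mathbb R^2$, write $\mathbb E\,e(z\cdot b)=r\,e(\omega)$ with $r\ge0$, and put $\eta_i=\|z\cdot b_i-\omega\|$. By (10),

$$1-r=\mathbb E\big[1-\cos2\pi(z\cdot b-\omega)\big]\ge8p(\eta_0^2+\eta_1^2+\eta_2^2).$$

Also $\|z_i\|\le\eta_0+\eta_i$ for $i=1,2$. It follows that

$$|\mathbb E\,e(z\cdot b)|\le\exp\big(-p\|z_1\|^2-p\|z_2\|^2\big).\tag{16}$$

Now fix $t$. Fourier inversion gives

$$\Pr\big(t^\top(\Delta+B)=0\big)=Q^{-n}\sum_{\xi\in\mathbb Z_Q^n}\mathbb E\,e\big(t^\top(\Delta+B)\xi/Q\big).$$

The constant vectors $\xi$ contribute $Q^{1-n}$. Since $t^\top\Delta\xi=\sum_{u\ne v}A_{uv}t_u(\xi_u-\xi_v)$, independence and (16) bound the modulus of each summand by

$$W(t,\xi)=\exp\Big(-\frac\beta n\sum_{u,v}\|t_u(\xi_v-\xi_u)\|_Q^2\Big).$$

Define $W_1(t,\xi)$ in the same way, with $\xi_v-\xi_1$ in place of $\xi_v-\xi_u$. Put

$$F_u(\xi)=\sum_s\exp\Big(-\frac\beta n\sum_v\|s(\xi_v-\xi_u)\|_Q^2\Big).$$

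The arithmetic-geometric mean inequality and the symmetry between coordinates give

$$\sum_{t,\xi}W=\sum_\xi\prod_uF_u(\xi)\le\sum_\xi\frac1n\sum_uF_u(\xi)^n=\sum_\xi F_1(\xi)^n=\sum_{t,\xi}W_1 .$$

Both $W$ and $W_1$ equal 1 on the set $\mathcal Z$ of pairs with $t_u(\xi_v-\xi_{v'})=0$ for all $u,v,v'$. Subtract this common contribution. The map $\xi\mapsto\xi-\xi_1\mathbf 1$ is $Q$-to-one, so Lemma 3 gives

$$\sum_{(t,\xi)\notin\mathcal Z}W\le\sum_{(t,\xi)\notin\mathcal Z}W_1\le Q^ne^{-c_0\beta}.$$

A unimodular $t$ and a non-constant $\xi$ never form a pair in $\mathcal Z$. The expected number of solutions in $\Omega$ is therefore at most $|\Omega|Q^{1-n}+e^{-c_0\beta}$. One solution yields $\varphi(Q)$ distinct solutions by multiplication by units, so Markov's inequality finishes the proof. ∎

### 4.4. Genericity of Random Digraphs

We now apply the square sieve. Let $G$ be $p$-random with $p\ge C\log n/n$, where $C$ is a large absolute constant, and let $n$ be large. Then $\beta=\min(pn,n^{1/5})\ge C\log n$.

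Fix $m$, $U$ and $\nu$ as in (6). Put $X=e^{\theta\beta/4}$, and let $\mathcal P$ be the set of primes in $(X,2X]$. For large $C$ and $n$,

$$X>(2n)^{12},\qquad 4nX^2\le e^{\theta\beta},\qquad |\mathcal P|\ge\sqrt X ,$$

the last inequality by Chebyshev's estimates. No prime in $\mathcal P$ divides $n\nu$.

For $q\in\mathcal P$, set $\sigma_q(t)=-1$ if $\nu\prod_{u\in U}t_u$ is a quadratic non-residue modulo $q$, and $\sigma_q(t)=1$ otherwise. Since $|U|$ is even, $\sigma_q$ is unchanged when $t$ is multiplied by a unit.

Take distinct $q,q'\in\mathcal P$ and let $Q=qq'$. For uniform $t\in\mathbb Z_Q^n$, the signs $\sigma_q$ and $\sigma_{q'}$ are independent, with means in $[0,4/X]$. They therefore agree with probability at most $\frac12+8/X^2$.

The vector $t(G,m)$ is unimodular modulo $Q$. By (4), it solves the system in Lemma 4 with $B=m(I-n^{-1}J)$. Apply that lemma to the set of unimodular vectors on which the two signs agree. Since $Q/\varphi(Q)=1+O(1/X)$, we obtain, for $t=t(G,m)$,

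$$\mathbb E[\sigma_q\sigma_{q'}]=2\Pr(\sigma_q=\sigma_{q'})-1\le O(X^{-1}+e^{-c_0\beta}).$$

If the integer in (6) is a square, then every $\sigma_q$ equals 1. Hence

$$\Pr\Big(\nu\prod_{u\in U}t_u(G,m)\text{ is a square}\Big)\le\mathbb E\Big(\frac1{|\mathcal P|}\sum_{q\in\mathcal P}\sigma_q\Big)^2\le X^{-1/2}+O(X^{-1}+e^{-c_0\beta}).\tag{17}$$

This brings us to the main result.

**Theorem 2.** *There are absolute constants $C,c>0$ such that, for large $n$ and $p\ge C\log n/n$, every $p$-random digraph $G$ on $n$ vertices is generic with probability at least*

$$1-\exp\big(-c\min(pn,n^{1/5})\big).$$

*With at least this probability, both of the following hold:*

*(a) for all $H$ with at most $n$ vertices and all $0<T\le\infty$, we have $k_T(G,H)=1$ if and only if $H\cong G$;*

*(b) the spectrum of $\mathcal L(G)+J$ determines $G$ up to isomorphism among strongly connected digraphs.*

**Proof.** The bound (17) is at most $e^{-c'\beta}$ for some $c'>0$ that does not depend on $C$. There are $O(n^{17})$ triples $(m,U,\nu)$. For large $C$, the probability that any integer in (6) is a square is therefore at most $e^{-c'\beta/2}$.

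Each arc is present with probability at least $p$, and the arcs leaving a given vertex set are independent. So $G$ fails to be strongly connected with probability at most

$$\sum_{j=1}^{n-1}\binom nj(1-p)^{j(n-j)}\le2\sum_{j\ge1}\big(ne^{-pn/2}\big)^j\le e^{-\beta/4}.$$

This proves genericity with the stated probability. Theorem 1 gives (a) and (b). ∎

## 5. Limits and Comparisons

We first describe the Hamiltonian for two digraphs of the same order $n$. Scale $t(G,n)$ to a vector $\tau$ with sum 1. With $\delta=d+n$, Equation (4) becomes

$$\hat\pi_v:=\delta_v\tau_v=1+\sum_u\tau_uA_{uv}.\tag{18}$$

This linear system has a unique solution, and $1\le\hat\pi_v\le2$. The concatenation of the vectors $\hat\pi$ of $G$ and $H$ is stationary for $G\vee H$. Put $a=\tau/\sqrt{\hat\pi}$ and $b=1/\sqrt{\hat\pi}$, entrywise. By (2),

$$I-\mathcal L=\begin{pmatrix}N_G&\frac12(a_Gb_H^\top+b_Ga_H^\top)\\ \frac12(b_Ha_G^\top+a_Hb_G^\top)&N_H\end{pmatrix}.\tag{19}$$

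Here $N_G$, $a_G$ and $b_G$ depend only on $G$. They satisfy $\|N_G\|\le1$, $\|a_G\|\le1$ and $\|b_G\|\le\sqrt n$.

### 5.1. Sparser Perturbations

**Proposition 1.** *Start from $\lfloor n/4\rfloor$ disjoint directed 4-cycles and at most three isolated vertices. Flip each possible arc independently with probability $\varrho\le\log n/(9n)$, and call the result $G$. With probability tending to 1, some $H\not\cong G$ of order $n$ has $k_T(G,H)=1$ for all $T$.*

**Proof.** Each cycle meets $8n-20$ ordered pairs. None of them is flipped with probability at least $n^{-8/9-o(1)}$. Two cycles share only 32 such pairs, so the second moment method shows that, with probability tending to 1, some cycle remains a component of $G$. Replace it by two directed 2-cycles to obtain $H$, which has more components than $G$.

By (18), both digraphs have $\tau=1/n$ on these four vertices, and the same $\tau$ elsewhere. They therefore have the same $a$, $b$ and $\delta$. Let $V_0$ be the space of vectors constant on the four vertices. It contains $a$, $b$ and $\delta$, and $N_G$ and $N_H$ preserve it and agree on it. On $V_0\oplus V_0$, the matrix (19) thus commutes with the exchange of the two summands. This exchange maps $x$ to $y$, so Lemma 1 applies. ∎

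### 5.2. Precision and Observation Time

**Proposition 2.** *For almost every digraph $G$ on $n$ vertices, some $H\not\cong G$ of order $n$ satisfies $k_T(G,H)\ge1-2^{-n/11}$ for all $0<T\le2^{n/10}$.*

**Proof.** Choose an orthonormal eigenbasis of $N_G$. Record its eigenvalues, together with the coordinates of $a_G$, $b_G/\sqrt n$ and $\delta/(2n^{3/2})$ in this basis. This gives a point of $[-1,1]^{4n}$.

Divide this cube into $2^{4n^2/5+O(n)}$ cells of side at most $\varepsilon=2^{-n/5}$. A cell containing only one isomorphism class contains at most $n!$ of the $2^{n^2-n}$ digraphs. So almost every $G$ shares its cell with some $H\not\cong G$.

In the chosen bases, the matrices (19) for $(G,H)$ and $(G,G)$ differ by $O(n\varepsilon)$ in operator norm. The corresponding initial states differ by $O(\sqrt n\,\varepsilon)$. The averaged states therefore differ by $O((1+T)n\varepsilon)$ in trace norm. Fannes' inequality [17, Chapter 11] in dimension $2n$ gives

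$$|k_T(G,H)-k_T(G,G)|=O(n^22^{-n/10}).$$

Since $k_T(G,G)=1$, the claim follows. ∎

### 5.3. Classical Walks and Undirected Graphs

For a vertex permutation $\sigma$, the map $(u,v)\mapsto(\sigma v,\sigma u)$ fixes at most $n$ ordered pairs of distinct vertices. It therefore has at most $n^2/2$ orbits on these pairs. So at most $n!\,2^{n^2/2}$ digraphs are isomorphic to their reverse, which is a vanishing proportion. The counts $\mathbf 1^\top A^j\mathbf 1$ never separate a digraph from its reverse. By Theorem 2, the quantum kernel almost always does.

The undirected kernel with the adjacency Hamiltonian has no such advantage over walk counts. Let $k^A_T$ denote (3) with the adjacency matrix of $G\vee H$ in place of $\mathcal L$.

**Proposition 3.** *For undirected graphs $G,H$ of the same order $n$, we have $k_T^A(G,H)=1$ if and only if they have the same number of walks of each length.*

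**Proof.** Let $g=\mathbf 1^\top(zI-A)^{-1}\mathbf 1$, and let $g'$ be the same function for $H$. Let $R$ be the resolvent of the adjacency matrix of $G\vee H$. Its block on $G$ is $(zI-A-g'J)^{-1}$, and $x=(A+nI)\mathbf 1$ on $G$. With $s=z+n$, the Sherman-Morrison formula gives

$$x^\top Rx=\frac{s^2g-2ns\,gg'+n^2g'}{1-gg'}-ns-n^2-\mathbf 1^\top A\mathbf 1 .$$

Lemma 1 holds for any real symmetric Hamiltonian. It shows that $k^A_T=1$ is equivalent to $x^\top Rx=y^\top Ry$, that is, to

$$\frac{z(z+2n)(g-g')}{1-gg'}=\mathbf 1^\top A\mathbf 1-\mathbf 1^\top A'\mathbf 1 .$$

At $z=-2n$ we have $|g|,|g'|<1$, so the left side vanishes there. The identity therefore forces the constant on the right to be zero, and then $g=g'$. Conversely, $g=g'$ makes both sides zero. Finally, $g$ is the generating function of the walk counts. ∎

For almost every undirected graph, the vectors $A^j\mathbf 1$ span $\mathbb R^n$ [19]. Equal walk counts then give an orthogonal matrix that fixes $\mathbf 1$ and conjugates $A$ to $A'$, so the two graphs have the same generalised spectrum. Xiang's theorem [9] thus implies that $k_T^A$ identifies almost every undirected graph among those of its order. The substance of this corollary is due to Xiang, and Theorems 1 and 2 do not use his result.

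## 6. Conclusions

For the directed quantum Jensen-Shannon kernel with the normalised Laplacian, we have shown that: (1) the maximal value identifies almost every digraph among those with at most as many vertices; (2) random arc flips at a rate of order $\log n/n$ give any digraph this property with high probability, and a smaller order does not always suffice; (3) in the same models, the spectrum of $\mathcal L+J$ determines the digraph among strongly connected ones; (4) for almost every digraph, separating it from all others by the kernel value requires exponential precision or an exponentially long observation time.

We have not treated competitors with more vertices than $G$, the combinatorial Laplacian of Chung, or the two Laplacian Hamiltonians on undirected graphs. Our method also does not decide whether the spectrum of $\mathcal L$ alone determines almost every digraph. That matrix is similar to a rational one, so the square roots on which the argument depends disappear from its characteristic polynomial.
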